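\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\ran}{ran}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\HE}{\hat\Sigma^{\mathrm{HE}}}
\newcommand{\RE}{\hat\Sigma^{\mathrm{REHE}}}

\title{High-Dimensional Consistency and Inconsistency of Multivariate Haseman--Elston Estimators of Genetic Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Genetic and environmental covariance matrices of many traits are often estimated by the method of moments. Positive semidefiniteness is enforced either by truncating eigenvalues (mvHE) or by constrained least squares (mvREHE). The existing consistency result for these estimators treats a fixed number of traits and positive definite covariances. We give finite-sample bounds for any number of traits, any identifiable design and possibly singular covariances. For regular family designs with $n$ subjects and effective dimension $r$, both estimators attain the minimax Frobenius rate $r/\sqrt n$, and mvHE attains the minimax spectral rate $\sqrt{r/n}$. The spectral behavior of mvREHE depends on the design. It is always consistent for $r\le n^{1/2+\delta}$, where $\delta>0$ depends on the design. It attains the minimax rate in two-component models, and in twin studies with a fixed monozygotic fraction of at least $0.36$. However, the exponent $1/2$ cannot be improved in general. For every $\eta>0$, in twin studies with a sufficiently small fixed monozygotic fraction, its worst-case spectral error is at least of order $\min(1,r^{1-\eta}/\sqrt n)$. Thus mvREHE can be inconsistent in settings where truncation is rate optimal.
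\end{abstract}

\section{Introduction}

Family studies in neuroimaging now record thousands of traits on each subject. Random effects models divide the covariance of these traits into genetic, common environmental and unique environmental parts. Regression and principal component analyses can then be carried out on each part. The accuracy of such analyses is usually controlled through the spectral-norm error of the estimated covariance matrices.

Likelihood methods are too slow at this scale, so moment estimators are used. The unbiased moment estimator need not be positive semidefinite (PSD). The multivariate Haseman--Elston estimator (mvHE) sets its negative eigenvalues to zero. Motwani et al.\ (2025) proposed to solve the least squares problem under PSD constraints, and called the result mvREHE. Their Proposition~2 states that both estimators are consistent when the number of traits is fixed, relatedness decays along the list of subjects, and all true covariance matrices are positive definite. In that setting the constraints are eventually inactive, and the two estimators coincide.

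In this work, we study the two estimators when the dimension grows and the constraints remain active. We obtain their rates of convergence and show that they can differ by a power of the dimension.

\subsection{Motivating design and statistical question}

The connectome analysis of Motwani et al.\ (2025) has $955$ subjects and $9{,}248$ trait coordinates, far from the fixed-dimension regime. It uses the additive genetics and common environment (ACE) model, which has three components. The simplest design that identifies this model is the classical twin study, with monozygotic (MZ) and dizygotic (DZ) pairs. In their simulations mvREHE has a smaller spectral error than mvHE. We ask how many traits each estimator can handle, and whether mvREHE is always at least as good in rate.

\subsection{Related literature}

Haseman--Elston regression (Haseman and Elston 1972) was extended to multivariate traits by Ge et al.\ (2016). Constrained versions for a single trait were studied by Zou et al.\ (2017) and Yue et al.\ (2021). For balanced multivariate designs, Calvin and Dykstra (1991) gave an iterative least squares procedure with PSD output.

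In high dimensions, most theory concerns the unconstrained quadratic estimators. Fan and Johnstone (2019) and Fan et al.\ (2018) describe their bulk and outlier eigenvalues when the dimension is proportional to the sample size. Johnstone et al.\ (2026) and Xie and Johnstone (2026) use such descriptions to estimate and shrink the spectrum. Duan et al.\ (2023) and Chen et al.\ (2026) give finite-sample guarantees for sparse moment estimators in repeated-measures models, in which each matrix is fitted under its own constraint. In mvREHE several PSD constraints interact through one loss. We know of no earlier spectral-norm analysis of this interaction.

For independent observations, Koltchinskii and Lounici (2017) determined the spectral error of the sample covariance in terms of effective rank. Related bounds for weighted Wishart matrices are in Soloveychik (2014). Our bound for the \emph{unconstrained} estimator uses the standard decoupling argument for such results (see van Handel 2017), and our minimax lower bounds reduce to the classical ones for independent data. The interpolation argument in Lemma~\ref{lem:stab}(a) follows an idea of Meyers (1963) for elliptic equations.

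\subsection{Our contributions}

We first replace the consistency statement of Motwani et al.\ (2025) by finite-sample bounds that allow any dimension and singular components. In their fixed-dimension setting we give a necessary and sufficient condition for consistency.

Our main results concern mvREHE in spectral norm. For every regular design its risk exceeds the minimax rate by a factor of at most $Cr^{\beta}$, with an explicit $\beta<1/2$. We give conditions under which there is no loss, including twin studies with at least $36\%$ MZ pairs. We then show that no $\beta<1/2$ works for all twin studies. The failure occurs in the correctly specified Gaussian ACE model, with bounded positive definite covariance matrices.

Section~\ref{sec:method} defines the estimators and treats general designs. Section~\ref{sec:twin} treats the ACE model, and Section~\ref{sec:disc} discusses consequences and limitations. The proofs are in the appendices.

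\section{Methodology}\label{sec:method}

\subsection{Observed data model}

We observe a matrix $Y\in\R^{n\times q}$ with rows $y_1^\top,\dots,y_n^\top$ and
\begin{equation}\label{eq:model}
\vect(Y)\sim\mathcal N\Big(0,\ \sum_{k=0}^K\Sigma_k\otimes D_k\Big),\qquad K\ge1 .
\end{equation}
The $D_k$ are known, linearly independent PSD matrices, and the $\Sigma_k$ are unknown PSD matrices. Define
\[
Q_{kl}=\tr(D_kD_l),\qquad M=Q^{-1},\qquad B_k=\sum_lM_{kl}D_l,\qquad A_k=Y^\top B_kY .
\]
Then $\tr(B_kD_l)=\delta_{kl}$ and $\tr(B_kB_l)=M_{kl}$. In particular $\Ex A_k=\Sigma_k$.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $|\cdot|$ for the Euclidean norm. For a tuple $W=(W_0,\dots,W_K)$ of symmetric matrices, put $(MW)_k=\sum_lM_{kl}W_l$ and
\[
\tn{W}_p^p=\sum_k\tr|W_k|^p,\qquad \tn{W}_\infty=\max_k\|W_k\|,\qquad \|W\|_Q^2=\sum_{k,l}Q_{kl}\tr(W_kW_l).
\]

\subsection{Restricted multivariate Haseman--Elston regression}

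The Haseman--Elston criterion $\sum_{i,j}\|y_iy_j^\top-\sum_k[D_k]_{ij}X_k\|_F^2$ equals $\|X-A\|_Q^2$ plus a term that does not involve $X$. The mvHE and mvREHE estimators are therefore
\[
\HE_k=(A_k)_+,\qquad\qquad \RE=\Pi(A):=\argmin_{X_0,\dots,X_K\succeq0}\|X-A\|_Q ,
\]
where $(\cdot)_+$ sets negative eigenvalues to zero. Being a projection onto a closed convex set, $\Pi$ is nonexpansive in $\|\cdot\|_Q$. The optimality conditions say that $X=\Pi(A)$ if and only if there is a tuple $\Lambda$ with
\begin{equation}\label{eq:kkt}
X=A+M\Lambda,\qquad X_k\succeq0,\quad\Lambda_k\succeq0,\quad X_k\Lambda_k=0\quad\text{for all }k.
\end{equation}
Here $M$ may be replaced by any positive multiple of itself.

Our first result, proved in Appendix~\ref{app:general}, places no further condition on the design.

\begin{prop}\label{prop:general}
Assume \eqref{eq:model}, and let $\Omega=\sum_l\|D_l\|\Sigma_l$ and $D=\sum_lD_l$.
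\begin{enumerate}[(a)]
\item For all $n$, $q$ and $k$,
\begin{gather*}
\Ex\|\HE_k-\Sigma_k\|_F^2\le2M_{kk}(\tr\Omega)^2,\qquad
\Ex\|\RE_k-\Sigma_k\|_F^2\le2(K+1)M_{kk}(\tr\Omega)^2,\\
\Ex\|\HE_k-\Sigma_k\|\le8\sqrt{M_{kk}\|\Omega\|\tr\Omega}+4\|B_k\|\tr\Omega .
\end{gather*}
\item Fix $q$, $K$ and $\Sigma_0,\dots,\Sigma_K\succ0$. Along any sequence of designs, each of the two estimators is consistent if and only if $\max_k\tr(DB_kDB_k)\to0$.
\end{enumerate}
\end{prop}

Part (b) also identifies a hypothesis that is needed in Proposition~2 of Motwani et al.\ (2025), since decay of relatedness alone does not suffice. For example, let $K=1$ and $D_0=I_n$, and let $D_1$ be the kinship matrix of one MZ pair and $n-2$ unrelated subjects. Then $A_1=(y_1y_2^\top+y_2y_1^\top)/2$ for every $n$.

\subsection{Rates of convergence}

Call a design \emph{$d$-regular} if $\|D_k\|\le d$ for all $k$ and $Q\succeq(n/d)I$. Typical examples have families of bounded size, with a positive fraction of subjects in each type of relationship needed for identification. For an integer $1\le r\le\min(q,n)$, define
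\[
\Theta(q,r)=\{\Sigma:\ 0\preceq\Sigma_k\preceq I_q,\ \tr\Sigma_k\le r\text{ for all }k\},\qquad
\mathcal R_p(\hat\Sigma)=\sup_{\Sigma\in\Theta(q,r)}\Ex\tn{\hat\Sigma-\Sigma}_p .
\]
The number $r$ is an effective dimension, and $q$ may be arbitrarily large. The choice $r=q$ imposes no trace restriction.

Nonexpansiveness controls the spectral error of mvREHE only through the Frobenius error, which loses a factor $\sqrt r$. The following deterministic lemma, proved in Appendix~\ref{app:stab}, does better.

\begin{lemma}\label{lem:stab}
Let $\kappa$ be an upper bound on the condition number of $Q$. Let $A$ be any tuple of symmetric matrices, let $\Sigma$ be any tuple of PSD matrices, and put $\Delta=A-\Sigma$.
\begin{enumerate}[(a)]
\item Define
\begin{equation}\label{eq:beta}
\beta=\max\Big\{0,\ \frac12-\frac{\log(1+1/\kappa)}{\log(K+1)}\Big\}<\frac12 .
\end{equation}
For $p=1/\beta\in(2,\infty]$, we have $\tn{\Pi(A)-\Sigma}_p\le(2\kappa+1)\tn{\Delta}_p$.
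\item If $\Sigma_k\succeq3\kappa\tn{\Delta}_\infty I$ for all but at most two indices $k$, then $\tn{\Pi(A)-\Sigma}_\infty\le3\kappa\tn{\Delta}_\infty$.
\end{enumerate}
\end{lemma}

This leads to the following rates, proved in Appendix~\ref{app:rates}.

\begin{prop}\label{prop:rates}
For $d$-regular designs the following hold, with constants depending only on $K$ and $d$. The infima are over all estimators.
\begin{enumerate}[(a)]
\item $\mathcal R_2(\HE)\asymp\mathcal R_2(\RE)\asymp\inf\mathcal R_2\asymp r/\sqrt n$, and $\mathcal R_\infty(\HE)\asymp\inf\mathcal R_\infty\asymp\sqrt{r/n}$.
\item With $\beta$ given by \eqref{eq:beta} for $\kappa=(K+1)d^3$,
\[
\mathcal R_\infty(\RE)\lesssim r^{\beta}\sqrt{r/n}.
\]
Hence mvREHE is uniformly consistent in spectral norm when $r=o(n^{1/(1+2\beta)})$.
\item If $K=1$, then $\mathcal R_\infty(\RE)\asymp\sqrt{r/n}$. For any $K$, suppose that $\Sigma\in\Theta(q,r)$ and that all but at most two components satisfy $\Sigma_k\succeq\sigma I$, where $\sqrt{r/n}=o(\sigma)$. Then $\tn{\RE-\Sigma}_\infty=O_P(\sqrt{r/n})$.
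\end{enumerate}
\end{prop}

\section{Genetic and environmental covariances in twin studies}\label{sec:twin}

\subsection{Family structure}

By Proposition~\ref{prop:rates}(c), a loss in rate requires at least three components. We index the components of the ACE model by $G,C,E$, in that order. In the \emph{twin design with MZ fraction $\pi\in(0,1)$}, there are $\pi n/2$ MZ pairs and $(1-\pi)n/2$ DZ pairs. The matrices $D_G$ and $D_C$ have unit diagonal and one $2\times2$ block for each pair. The off-diagonal entry of a block of $D_G$ is $1$ for MZ pairs and $1/2$ for DZ pairs, and that of $D_C$ is always $1$. Finally $D_E=I_n$.

Write $x^{\otimes2}=xx^\top$. Summing over the diagonal, MZ and DZ entries gives
\[
Q/n=(1,1,1)^{\otimes2}+\pi(1,1,0)^{\otimes2}+(1-\pi)(\tfrac12,1,0)^{\otimes2}.
\]
Passing to the dual basis of these three vectors, we obtain
\begin{equation}\label{eq:Mbar}
\bar M:=n\pi M=(2,-1,-1)^{\otimes2}+\frac{\pi}{1-\pi}(-2,2,0)^{\otimes2}+\pi(0,0,1)^{\otimes2}.
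\end{equation}
If $\pi$ stays in a compact subset of $(0,1)$, the design is $d$-regular for a fixed $d$.

\subsection{Stability and instability of the constrained fit}

The next lemma, proved in Appendix~\ref{app:three}, gives a bound that does not depend on the dimension and needs no lower bound on eigenvalues. Its hypothesis involves only $Q$, so it can also be checked for designs that include other relatives.

\begin{lemma}\label{lem:three}
In a three-component design, suppose that $M_{GC}<0$, $M_{GE}<0$ and $M_{CE}>0$. Put
\[
\gamma=\frac{M_{GG}M_{CE}}{M_{GC}M_{GE}},\qquad
\alpha_k=\frac{M_{GG}M_{kk}}{M_{Gk}^2}-\gamma\quad(k=C,E),\qquad
\bar\alpha=\frac{\alpha_C\alpha_E}{\alpha_C+\alpha_E}.
\]
If $\alpha_C,\alpha_E>0$ and $8\gamma(\gamma+\bar\alpha)>(1+2\gamma)^2$, then
\[
\tn{\Pi(A)-\Sigma}_\infty\le C(M)\,\tn{A-\Sigma}_\infty
\]
for all symmetric $A$ and PSD $\Sigma$. The constant $C(M)$ is continuous in $M$ and unchanged by rescaling $M$. The hypotheses hold for twin designs with $0.36\le\pi<1$.
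\end{lemma}

For small $\pi$ there is no such bound. The following lemma is proved in Appendix~\ref{app:tree}.

\begin{lemma}\label{lem:tree}
Fix an integer $N\ge7$ and put $\rho=2/\sqrt{N-2}$. There are $\pi_0,c,C>0$, depending only on $N$, with the following property. Let $0<\pi\le\pi_0$, let $h\ge1$ be an integer, and put
\[
t=2(N+1)\sum_{j=0}^hN^j,\qquad g=(\rho\sqrt N)^h\in[2^h,3^h].
\]
Then there are triples $X^\circ,\Lambda^\circ$ of $t\times t$ PSD matrices and an orthogonal projection $P$ such that, with $A^\circ=X^\circ-\bar M\Lambda^\circ$,
\begin{enumerate}[(i)]
\item $X_k^\circ\Lambda_k^\circ=0$ for all $k$, and $P\Lambda_E^\circ=0$;
\item $A_G^\circ\succeq0$, $A_E^\circ\succeq0$ and $A_C^\circ+4\rho^hP\succeq0$;
\item $\|A_k^\circ\|\le C$, $\|A_k^\circ\|_F+\|\Lambda_k^\circ\|_F\le Cg$ and $\|(\bar M\Lambda^\circ)_k\|\ge c$ for all $k$.
\end{enumerate}
\end{lemma}

Thus $A^\circ$ is within spectral distance $4\rho^h$ of a PSD triple, yet $\Pi$ moves each of its components by at least $c$. For large $N$, the distance $\rho^h$ is nearly as small as $t^{-1/2}$. The matrices are built on an $N$-ary tree. A small violation at the leaves is amplified by a factor $1/\rho$ at each level on the way to the root.

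\subsection{Results}

Lemma~\ref{lem:tree} concerns one specially chosen perturbation. To obtain a statistical lower bound, we add further traits whose sampling error produces this perturbation through a Schur complement. This gives our main result, proved in Appendix~\ref{app:twin}.

\begin{prop}\label{prop:twin}
Consider twin designs, and let $1\le r\le\min(q,n)$.
\begin{enumerate}[(a)]
\item Uniformly for $\pi$ in a compact subset of $[0.36,1)$, we have $\mathcal R_\infty(\RE)\asymp\sqrt{r/n}$.
\item For every $\eta\in(0,1/2)$ there is $\pi_0>0$ with the following property. For each $\pi_1\in(0,\pi_0)$ there is $c>0$ such that
\[
\sup_{\Sigma\in\Theta(q,r)}\mathbb P\Big(\min_{k\in\{G,C,E\}}\|\RE_k-\Sigma_k\|>c\min\Big\{1,\frac{r^{1-\eta}}{\sqrt n}\Big\}\Big)\longrightarrow1
\]
as $r\to\infty$, uniformly over $q,n\ge r$ and $\pi\in[\pi_1,\pi_0]$. The supremum may be restricted to positive definite triples.
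\end{enumerate}
\end{prop}

Take $q=r\asymp n^{1/(2-2\eta)}$ in part (b). Then $q=o(n)$, so mvHE is consistent at the minimax rate, while mvREHE is inconsistent for all three components. Together with Proposition~\ref{prop:rates}(b), this determines the dimension exponent that mvREHE can guarantee across regular designs. Each design allows some exponent larger than $1/2$, but no exponent larger than $1/2$ works for all of them.

\section{Discussion}\label{sec:disc}

The asymptotic equivalence of mvHE and mvREHE does not extend to high dimensions. Both remain rate optimal in Frobenius norm, but in spectral norm only mvHE is rate optimal for every regular design.

The failure is easy to guard against. The observable quantity $\hat\varepsilon=\tn{\HE-A}_\infty$ is at most $\tn{A-\Sigma}_\infty$. Fix $L\ge1$, report mvREHE when $\tn{\RE-A}_\infty\le L\hat\varepsilon$, and report mvHE otherwise. The spectral error of this rule is at most $(L+1)\tn{A-\Sigma}_\infty$, and its Frobenius error is at most the larger of those of the two estimators. By \eqref{eq:Delta} below and Proposition~\ref{prop:rates}(a), it is rate optimal in both norms for every regular design.

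Proposition~\ref{prop:twin}(b) is a worst-case statement. It does not conflict with the simulations of Motwani et al.\ (2025), and it does not show that their data analysis is affected. The value of $\pi_0$ given by our proof is extremely small. We have not determined the MZ fraction at which rate optimality is lost, nor the exact exponent for a given design. Finally, our results concern mean-zero Gaussian data, without covariate adjustment or data-dependent rescaling of the traits.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Calvin, J. A. and Dykstra, R. L. (1991). Least squares estimation of covariance matrices in balanced multivariate variance components models. \emph{J. Amer. Statist. Assoc.} 86, 388--395.

Chen, Y., Wang, Y. and Yu, G. (2026). Moment-based selection of multiresponse linear mixed-effects models. arXiv:2607.01971.

Duan, S. et al.\ (2023). Sparse positive-definite estimation for covariance matrices with repeated measurements. arXiv:2304.08020.

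Fan, Z. and Johnstone, I. M. (2019). Eigenvalue distributions of variance components estimators in high-dimensional random effects models. \emph{Ann. Statist.} 47.

Fan, Z., Johnstone, I. M. and Sun, Y. (2018). Spiked covariances and principal components analysis in high-dimensional random effects models. arXiv:1806.09529.

Ge, T. et al.\ (2016). Multidimensional heritability analysis of neuroanatomical shape. \emph{Nat. Commun.} 7.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50.

Haseman, J. K. and Elston, R. C. (1972). The investigation of linkage between a quantitative trait and a marker locus. \emph{Behav. Genet.} 2.

Johnstone, I. M., Wu, Y. and Xie, R. (2026). Method of moments estimation of high-dimensional covariance using a parametric model. arXiv:2608.01590.

Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli} 23.

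Meyers, N. G. (1963). An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. \emph{Ann. Scuola Norm. Sup. Pisa} 17.

Motwani, K., Shojaie, A., Rokem, A. and Lila, E. (2025). Genetic regression analysis of human brain connectivity using an efficient estimator of genetic covariance. arXiv:2512.08756.

Pajor, A. (1999). Metric entropy of the Grassmann manifold. In \emph{Convex Geometric Analysis}, MSRI Publ. 34.

Pisier, G. and Xu, Q. (2003). Non-commutative $L^p$-spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. 2.

Soloveychik, I. (2014). Error bound for compound Wishart matrices. arXiv preprint.

Strang, W. G. (1962). Eigenvalues of Jordan products. \emph{Amer. Math. Monthly} 69.

van Handel, R. (2017). Structured random matrices. In \emph{Convexity and Concentration}, Springer.

Xie, R. and Johnstone, I. M. (2026). Nonparametric shrinkage estimation of high-dimensional variance component matrices. arXiv:2610.33431.

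Yue, K., Ma, J., Thornton, T. and Shojaie, A. (2021). REHE: Fast variance components estimation for linear mixed models. \emph{Genet. Epidemiol.} 45.

Zou, T., Lan, W., Wang, H. and Tsai, C.-L. (2017). Covariance regression analysis. \emph{J. Amer. Statist. Assoc.} 112.
\par\endgroup

\appendix

\section{Proof of Proposition \ref{prop:general}}\label{app:general}

We begin with a standard estimate.

\begin{lemma}\label{lem:quad}
Let $Y$ be a centered Gaussian matrix with $\cov(\vect Y)\preceq\Omega\otimes I$, and let $B$ be symmetric. Put $W=Y^\top BY-\Ex Y^\top BY$. Then
\[
\Ex\|W\|_F^2\le2\|B\|_F^2(\tr\Omega)^2,\qquad
\Ex\|W\|\le4\|B\|_F\sqrt{\|\Omega\|\tr\Omega}+2\|B\|\tr\Omega .
\]
\end{lemma}

\begin{proof}
Let $Y'$ be an independent copy of $Y$. Then $U=(Y+Y')/\sqrt2$ and $V=(Y-Y')/\sqrt2$ are independent copies of $Y$, and
\[
Y^\top BY-Y'^\top BY'=U^\top BV+V^\top BU .
\]
Hence $\Ex\|W\|_F^2\le2\Ex\|U^\top BV\|_F^2$ and $\Ex\|W\|\le2\Ex\|U^\top BV\|$. By Jensen's inequality, the right sides do not decrease when independent centered Gaussian matrices are added to $U$ and $V$. We may thus replace $U,V$ by $Z\Omega^{1/2},Z'\Omega^{1/2}$, where $Z,Z'$ have independent standard normal entries. Then $\Ex\|U^\top BV\|_F^2=\|B\|_F^2(\tr\Omega)^2$.

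The Chevet--Gordon inequality (Gordon 1985) states that $\Ex\|SZT\|\le\|S\|\|T\|_F+\|S\|_F\|T\|$ for fixed matrices $S,T$. Applying it first to $Z'$ and then to $Z$ gives
\begin{align*}
\Ex\|U^\top BV\|&\le\sqrt{\tr\Omega}\;\Ex\|\Omega^{1/2}Z^\top B\|+\|\Omega\|^{1/2}\,\Ex\|\Omega^{1/2}Z^\top B\|_F\\
&\le2\|B\|_F\sqrt{\|\Omega\|\tr\Omega}+\|B\|\tr\Omega .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:general}]
(a) Under \eqref{eq:model} we have $\cov(\vect Y)\preceq\Omega\otimes I$. Put $\Delta=A-\Sigma$. Truncation is the Frobenius projection onto the PSD cone, so $\|\HE_k-\Sigma_k\|_F\le\|\Delta_k\|_F$. Since $A_k\succeq-\|\Delta_k\|I$, we also have $\|\HE_k-\Sigma_k\|\le2\|\Delta_k\|$. Lemma~\ref{lem:quad} and the identity $\|B_k\|_F^2=M_{kk}$ give both bounds for mvHE.

Every $x\in\R^{K+1}$ satisfies $x_k^2\le M_{kk}\,x^\top Qx$. Applying this to each matrix entry and using $\Pi(\Sigma)=\Sigma$, we get
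\[
\|\RE_k-\Sigma_k\|_F^2\le M_{kk}\|\Pi(A)-\Sigma\|_Q^2\le M_{kk}\|\Delta\|_Q^2=M_{kk}\sum_j\|(Q^{1/2}\Delta)_j\|_F^2 .
\]
Here $(Q^{1/2}\Delta)_j$ is the centered quadratic form with matrix $\sum_l(Q^{1/2})_{jl}B_l$, which has Frobenius norm one. By Lemma~\ref{lem:quad}, each term of the sum has expectation at most $2(\tr\Omega)^2$.

(b) If all $A_k$ are positive definite, both estimators equal $A$. Conversely, if all components of either estimator are positive definite, that estimator equals $A$. For mvREHE this holds because \eqref{eq:kkt} then forces $\Lambda=0$. Since $\Sigma_k\succ0$, consistency of either estimator is equivalent to consistency of $A$.

Let $V=\cov(\vect Y)$. Then $c\,I\otimes D\preceq V\preceq C\,I\otimes D$, with $c,C>0$ depending only on $\Sigma$. For a symmetric $q\times q$ matrix $T$, the Gaussian quadratic form $\tr(TA_k)$ has variance $2\tr\{V(T\otimes B_k)V(T\otimes B_k)\}$. This expression is monotone in each of the two PSD factors $V$. The variance is therefore comparable to $\|T\|_F^2\tr(DB_kDB_k)$. The fourth moment of a centered Gaussian quadratic form is at most $15$ times its squared variance. By the Chebyshev and Paley--Zygmund inequalities, such forms tend to zero in probability if and only if their variances tend to zero.
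\end{proof}

\section{Proof of Lemma \ref{lem:stab}}\label{app:stab}

\begin{proof}
Let $X,\Lambda$ satisfy \eqref{eq:kkt}. The matrix $X_k$ vanishes on the range of $\Lambda_k$, and $\Sigma_k\succeq0$. Therefore
\begin{equation}\label{eq:basic}
x^\top(M\Lambda)_kx=-x^\top A_kx\le-x^\top\Delta_kx\qquad\text{for all }x\in\ran\Lambda_k .
\end{equation}

(a) Rescale $M$ so that $\|I-M\|\le\vartheta:=(\kappa-1)/(\kappa+1)$. Consider the map $W\mapsto(I-M)W$ on tuples of complex matrices. Its norm is at most $\vartheta$ for $\tn{\cdot}_2$. Its norm for $\tn{\cdot}_\infty$ is at most the largest absolute row sum of $I-M$, which is at most $\vartheta\sqrt{K+1}$. By the Riesz--Thorin theorem for Schatten norms (Pisier and Xu 2003), a linear map with norms $c_2$ and $c_\infty$ at these endpoints has norm at most $c_2^{2/p}c_\infty^{1-2/p}$ for $\tn{\cdot}_p$. For finite $p\ge2$ with $1/p\ge\beta$, our map thus has norm at most
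\[
\vartheta(K+1)^{1/2-1/p}\le\vartheta(1+1/\kappa)=1-1/\kappa .
\]
Applying \eqref{eq:basic} to the eigenvectors of $\Lambda_k$ gives $\tr\{\Lambda_k^{p-1}(M\Lambda)_k\}\le-\tr(\Lambda_k^{p-1}\Delta_k)$. By H\"older's inequality,
\[
\tn{\Lambda}_p^p\le\sum_k\tr\big\{\Lambda_k^{p-1}\big((I-M)\Lambda-\Delta\big)_k\big\}
\le\tn{\Lambda}_p^{p-1}\big\{(1-1/\kappa)\tn{\Lambda}_p+\tn{\Delta}_p\big\}.
\]
Hence $\tn{\Lambda}_p\le\kappa\tn{\Delta}_p$ and $\tn{M\Lambda}_p\le2\kappa\tn{\Delta}_p$. The claim follows from $X-\Sigma=\Delta+M\Lambda$. If $\beta=0$, let $p\to\infty$.

(b) Put $\varepsilon=\tn{\Delta}_\infty$, and choose two indices $i\ne j$ that include the exceptional ones. Let $X'$ minimize $\|X'-A\|_Q$ subject only to $X'_i,X'_j\succeq0$. Then $X'=A+M\Lambda$, where $\Lambda_k=0$ for $k\notin\{i,j\}$, and $\Lambda_i,\Lambda_j$ are PSD and satisfy \eqref{eq:basic}. Let $\lambda=(\lambda_i,\lambda_j)=(\|\Lambda_i\|,\|\Lambda_j\|)$. Testing \eqref{eq:basic} on a top eigenvector of $\Lambda_i$ gives
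\[
\lambda_i\big(M_{ii}\lambda_i-|M_{ij}|\lambda_j\big)\le\varepsilon\lambda_i ,
\]
and the same holds with $i$ and $j$ exchanged. The eigenvalues of a symmetric $2\times2$ matrix do not depend on the sign of its off-diagonal entry. Adding the two inequalities therefore gives $\lambda_{\min}(M)|\lambda|^2\le\sqrt2\,\varepsilon|\lambda|$. For every $k$ it follows that
\[
\|X'_k-\Sigma_k\|\le\varepsilon+\|M\|\,|\lambda|\le(1+\sqrt2\kappa)\varepsilon\le3\kappa\varepsilon .
\]
By the hypothesis on $\Sigma$, the omitted constraints hold as well. Hence $X'=\Pi(A)$.
\end{proof}

\section{Proof of Proposition \ref{prop:rates}}\label{app:rates}

\begin{proof}
Regularity gives $\|M\|\le d/n$ and $\|B_k\|\lesssim1/n$. It also gives $\|Q\|\le\tr Q\le(K+1)d^2n$, so the condition number of $Q$ is at most $(K+1)d^3$. On $\Theta(q,r)$ we have $\|\Omega\|\lesssim1$ and $\tr\Omega\lesssim r\le n$. By Lemma~\ref{lem:quad},
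\begin{equation}\label{eq:Delta}
\Ex\tn{\Delta}_2\lesssim r/\sqrt n,\qquad\Ex\tn{\Delta}_\infty\lesssim\sqrt{r/n},\qquad\text{where }\Delta=A-\Sigma .
\end{equation}
The upper bounds in (a) follow in the same way from Proposition~\ref{prop:general}(a). For $p=1/\beta$, H\"older's inequality gives
\[
\Ex\tn{\Delta}_p\le(\Ex\tn{\Delta}_2)^{2\beta}(\Ex\tn{\Delta}_\infty)^{1-2\beta}\lesssim r^\beta\sqrt{r/n}.
\]
Since $\tn{\cdot}_\infty\le\tn{\cdot}_p$, Lemma~\ref{lem:stab}(a) proves (b). The upper bounds in (c) follow from \eqref{eq:Delta} and Lemma~\ref{lem:stab}(b). The hypothesis of that lemma is empty when $K=1$, and holds with probability tending to one in the other case.

For the lower bounds, set $\Sigma_k=0$ for $k\ge1$ and let $\Sigma_0$ be supported on $r$ coordinates. Then $Y$ has the law of $D_0^{1/2}Z$, where $Z$ has $n$ independent $\mathcal N(0,\Sigma_0)$ rows. It suffices to bound the risk of estimators that observe $Z$.

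For $1\le j\le r/2$, there are at least $e^{cjr}$ orthogonal projections $P$ of rank $j$ in $\R^r$ with pairwise Frobenius distances at least $c\sqrt j$, where $c>0$ is absolute (Pajor 1999). Take $\Sigma_0=(I_r+\delta P)/2$ with $\delta=c'\sqrt{r/n}$. The Kullback--Leibler divergence of the law of $Z$ from its law at $\Sigma_0=I_r/2$ is $nj\{\delta-\log(1+\delta)\}/2\le c'^2jr/4$. For small $c'$ and large $r$, Fano's inequality gives a Frobenius risk of at least a constant times $\delta\sqrt j$. The choice $j=\lfloor r/2\rfloor$ gives $r/\sqrt n$. For $j=1$ the differences have rank at most two, so the same argument gives $\sqrt{r/n}$ in spectral norm. For bounded $r$, both bounds follow from the two-point comparison of the variances $1/2$ and $(1+n^{-1/2})/2$ in a single coordinate.
\end{proof}

\section{Proof of Lemma \ref{lem:three}}\label{app:three}

\begin{proof}
Let $\varepsilon=\tn{A-\Sigma}_\infty$, take $\Lambda$ from \eqref{eq:kkt}, and put
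\[
U=\frac{|M_{GC}|}{M_{GG}}\Lambda_C,\qquad V=\frac{|M_{GE}|}{M_{GG}}\Lambda_E,\qquad\sigma=\|U+V\| .
\]
Inequality \eqref{eq:basic} for $k=G$ gives $\|\Lambda_G\|\le\sigma+\varepsilon/M_{GG}$. Insert this into \eqref{eq:basic} for $k=C,E$ and divide by $|M_{Gk}|$. The result is
\begin{equation}\label{eq:UV}
\begin{aligned}
x^\top\{\gamma(U+V)+\alpha_CU\}x&\le\mu|x|^2&&(x\in\ran U),\\
y^\top\{\gamma(U+V)+\alpha_EV\}y&\le\mu|y|^2&&(y\in\ran V),
\end{aligned}
\end{equation}
where $\mu=\sigma+C_1\varepsilon$ and $C_1=M_{GG}^{-1}+\max(|M_{GC}|^{-1},|M_{GE}|^{-1})$.

Suppose $\sigma>0$, and let $w$ be a unit vector with $(U+V)w=\sigma w$. Choose
\[
x=Uw/\sqrt{w^\top Uw},\qquad y=Vw/\sqrt{w^\top Vw},
\]
taking the vector to be zero if its denominator vanishes. The Cauchy--Schwarz inequality gives $xx^\top\preceq U$ and $yy^\top\preceq V$. The PSD matrix $S=xx^\top+yy^\top$ has rank at most two, and $Sw=Uw+Vw=\sigma w$. Writing $\tr S=s\sigma$, we therefore have $s\ge1$ and $\tr S^2=\sigma^2\{1+(s-1)^2\}$. Adding the two inequalities in \eqref{eq:UV} gives
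\[
\mu\tr S\ge\gamma\tr S^2+\alpha_C|x|^4+\alpha_E|y|^4\ge\gamma\tr S^2+\bar\alpha(\tr S)^2 .
\]
Consequently
\[
\mu/\sigma\ge(\gamma+\bar\alpha)s+2\gamma/s-2\gamma\ge\varphi:=\sqrt{8\gamma(\gamma+\bar\alpha)}-2\gamma .
\]
By hypothesis $\varphi>1$, so $\sigma\le C_1\varepsilon/(\varphi-1)$. This bounds all three $\|\Lambda_k\|$, and hence $\tn{M\Lambda}_\infty$, by multiples of $\varepsilon$. The resulting constant for $\tn{M\Lambda}_\infty$ is continuous in $M$ and invariant under rescaling.

For the twin design, \eqref{eq:Mbar} has the required signs and gives
\[
\gamma=\frac1{1+\pi},\qquad\frac{\alpha_C}\gamma=\frac{2\pi}{1+\pi},\qquad\frac{\alpha_E}\gamma=\frac{\pi(3+\pi)}{1-\pi},\qquad\frac{\bar\alpha}\gamma=\frac{2\pi(3+\pi)}{5+2\pi+\pi^2}.
\]
The condition becomes $8(1+\bar\alpha/\gamma)>(3+\pi)^2$, which is equivalent to
\[
(1-\pi)(\pi^3+9\pi^2+11\pi-5)>0 .
\]
The cubic is increasing on $[0,1]$ and positive at $0.36$.
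\end{proof}

\section{Proof of Lemma \ref{lem:tree}}\label{app:tree}

\begin{proof}
All constants in this proof depend only on $N$.

\medskip\noindent\emph{Step 1: a single block.}
The symmetrized product of two positive definite matrices can be indefinite (see Strang 1962). We need an example with one dominant negative eigenvalue. With indices $0\le i,j\le N$, put
\[
\Gamma=\diag(36^i),\qquad\Psi_{ij}=\frac{2\delta_{ij}-1}{36^i+36^j},\qquad\text{so that}\qquad\Gamma\Psi+\Psi\Gamma=2I-\one\one^\top .
\]
The matrix $2\Gamma^{1/2}\Psi\Gamma^{1/2}$ has unit diagonal. Its $(i,j)$ entry is at most $2\cdot6^{-|i-j|}$ in absolute value, so its off-diagonal absolute row sums are at most $4/5$. Hence $\Psi\succ0$.

Choose $\tau\in(0,1)$ with $\tau(\Gamma^2+\Psi^2)\preceq I$, and an orthogonal matrix $O$ whose column $0$ is $\one/\sqrt{N+1}$. Define
\[
F=\begin{pmatrix}\Gamma^{1/2}\\ \sqrt\tau\,\Psi^{1/2}\end{pmatrix}O,\qquad
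T=(1-\tau^2)\begin{pmatrix}\Gamma&0\\0&0\end{pmatrix},\qquad Z_0=T-FF^\top .
\]
Then $F^\top F\succeq I$. The upper left block of $Z_0$ is $-\tau^2\Gamma$, so
\begin{equation}\label{eq:cellG}
-x^\top Z_0x\ge\tau^2|x|^2\qquad(x\in\ran T).
\end{equation}
Moreover,
\begin{align}
F^\top Z_0F&=O^\top\{(1-\tau^2)\Gamma^2-(\Gamma+\tau\Psi)^2\}O
=\tau\,O^\top\{\one\one^\top-2I-\tau(\Gamma^2+\Psi^2)\}O\notag\\
&\succeq\tau\diag(N-2,-3,\dots,-3).\label{eq:cellF}
\end{align}

\medskip\noindent\emph{Step 2: the multipliers.}
Let $u$ range over the words of length $|u|\le h$ in the letters $1,\dots,N$. These form a tree in which the children of $u$ are the words $ui$. Write $\R^t=\bigoplus_u\R^{2(N+1)}$, and put
\[
s_u=\rho^{|u|},\qquad S=\bigoplus_us_uI,\qquad Z=\bigoplus_us_uZ_0 .
\]
For $0\le i\le N$, let $w_{u,i}$ be $\sqrt{s_u}$ times column $i$ of $F$, placed in block $u$. Put $w_u^+=w_{u,0}$. Put $w_{ui}^-=w_{u,i}$ for each child $ui$, and $w^-_\emptyset=0$ at the root. Define
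\begin{gather*}
\Lambda_G^\circ=\frac12\bigoplus_us_uT,\qquad
\Lambda_E^\circ=\frac12\sum_u(w_u^+-w_u^-)^{\otimes2},\\
\Lambda_C^\circ=\frac12\sum_u(w_u^++w_u^-)^{\otimes2}+\sum_{|u|=h}\sum_{i=1}^Nw_{u,i}^{\otimes2}.
\end{gather*}
The cross terms cancel in the sum, so $\Lambda_C^\circ+\Lambda_E^\circ=\bigoplus_us_uFF^\top$. It follows that $0\preceq\Lambda_k^\circ\preceq CS$ and $2\Lambda_G^\circ-\Lambda_C^\circ-\Lambda_E^\circ=Z$. With $v=(2,-1,-1)$ and $\pi\le1/2$, formula \eqref{eq:Mbar} gives
\begin{equation}\label{eq:rankone}
-C\pi S\preceq(\bar M\Lambda^\circ)_k-v_kZ\preceq C\pi S .
\end{equation}

Let $P$ be zero on the blocks with $|u|<h$. On each block with $|u|=h$, let it be the projection onto the orthogonal complement of $w_{u,0}$. The vectors that define $\Lambda_E^\circ$ meet such a block only in multiples of $w_{u,0}$. Hence $P\Lambda_E^\circ=0$. Also $\rho^hP\preceq S$.

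\medskip\noindent\emph{Step 3: positivity on the ranges.}
Put $\Xi_k=-(\bar M\Lambda^\circ)_k+4\rho^hP\,1\{k=C\}$, so that $-CS\preceq\Xi_k\preceq CS$. We claim that, if $\pi_0$ is small enough,
\begin{equation}\label{eq:margin}
x^\top\Xi_kx\ge c\,x^\top Sx\qquad(x\in\ran\Lambda_k^\circ).
\end{equation}
By \eqref{eq:rankone}, it suffices to prove this with $v_kZ$ in place of $(\bar M\Lambda^\circ)_k$. For $k=G$ it follows from \eqref{eq:cellG}.

For $k\in\{C,E\}$, any $x\in\ran\Lambda_k^\circ$ has the form $\sum_{u,i}\xi_{u,i}w_{u,i}$, where $|\xi_{u,i}|=|\xi_{ui,0}|$ for $|u|<h$ and $i\ge1$. Put
\[
e_+=\sum_us_u^2\xi_{u,0}^2,\qquad e_-=\sum_{|u|<h}s_u^2\sum_{i\ge1}\xi_{u,i}^2,\qquad e_*=\sum_{|u|=h}s_u^2\sum_{i\ge1}\xi_{u,i}^2 .
\]
The matching of coefficients gives $e_-\le\rho^{-2}e_+=(N-2)e_+/4$. By \eqref{eq:cellF},
\[
x^\top Zx\ge\tau\{(N-2)e_+-3e_--3e_*\}\ge\tfrac14\tau(N-2)e_+-3e_* .
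\]
On the other hand, $x^\top Sx\le\|F\|^2(e_++e_-+e_*)\le C(e_++e_*)$. For $k=E$ we have $e_*=0$, which proves \eqref{eq:margin}. For $k=C$, note that on a block with $|u|=h$, applying $P$ changes only the coefficient $\xi_{u,0}$. Since $F^\top F\succeq I$, this gives $\rho^h|Px|^2\ge e_*$. Therefore
\[
x^\top(Z+4\rho^hP)x\ge\tfrac14\tau(N-2)e_++e_*,
\]
which proves \eqref{eq:margin} in this case too.

\medskip\noindent\emph{Step 4: the primal matrices.}
Let $P_k$ be the projection onto the orthogonal complement of $S^{1/2}\ran\Lambda_k^\circ$, and put $\bar\Xi_k=S^{-1/2}\Xi_kS^{-1/2}$. Write an arbitrary vector as $x=y+z$ with $z=P_kx$. By \eqref{eq:margin} and $\|\bar\Xi_k\|\le C$,
\[
x^\top\bar\Xi_kx\ge c|y|^2-2C|y||z|-C|z|^2\ge-L|z|^2,\qquad L=C+C^2/c .
\]
Define $X_k^\circ=LS^{1/2}P_kS^{1/2}$. Then $X_k^\circ\succeq0$, $X_k^\circ\Lambda_k^\circ=0$ and $X_k^\circ+\Xi_k\succeq0$. This proves (i) and (ii).

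Both $A_k^\circ$ and $\Lambda_k^\circ$ have the form $S^{1/2}WS^{1/2}$ with $\|W\|\le C$. Their spectral norms are thus at most $C$, and by H\"older's inequality their Frobenius norms are at most $C\|S\|_F$. Here $\|S\|_F^2=2(N+1)\sum_{j\le h}(N\rho^2)^j\le Cg^2$. Finally, the root block and \eqref{eq:cellG} show that $\|Z\|\ge\tau^2$. By \eqref{eq:rankone}, $\|(\bar M\Lambda^\circ)_k\|\ge\tau^2/2$ when $\pi_0$ is small enough. This proves (iii).
\end{proof}

\section{Proof of Proposition \ref{prop:twin}}\label{app:twin}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:three}, \eqref{eq:Delta} and Proposition~\ref{prop:rates}(a).

For (b), fix an integer $N\ge3^{7/\eta}$ and take $\pi_0\le1/2$ from Lemma~\ref{lem:tree}. All constants below, including those in $O_P$, depend only on $N$ and $\pi_1$. By \eqref{eq:Mbar}, we have $\|B_k\|_F^2\asymp1/n$ and $\|B_k\|\lesssim1/n$.

\medskip\noindent\emph{Step 1: choice of scales.}
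For a depth $h$, let $t$ and $g$ be as in Lemma~\ref{lem:tree}, and put $m=\lceil tg^8\rceil$. Choose the largest $h$ such that
\[
t+m\le r\qquad\text{and}\qquad tg\le c_0\sqrt n ,
\]
where $c_0$ is a small constant. As $r\to\infty$ we have $h\to\infty$, and so $g\to\infty$. Increasing $h$ by one multiplies $t$, $g$ and $m$ by bounded factors. Hence either $tg\gtrsim\sqrt n$ or $tg^8\gtrsim r$. Since $g^7\le3^{7h}\le N^{\eta h}\le r^\eta$, in both cases
\begin{equation}\label{eq:size}
tg/\sqrt n\gtrsim\min\{1,r^{1-\eta}/\sqrt n\}.
\end{equation}
Put
\[
\varepsilon=\sqrt{m/n},\qquad\theta=g^{-2},\qquad b_G=b_C=\varepsilon/\theta,\qquad b_E=1/2 .
\]
Our choice of $N$ gives $g^5\le\sqrt t$, so $\varepsilon/\theta\le2g^6\sqrt{t/n}\le2c_0$. Taking $c_0\le1/4$, we obtain $\varepsilon/\theta\le b_k\le1/2$ for all $k$, and $t\le m\le n$.

The matrix $V=\sum_kb_kD_k$ satisfies $I/2\preceq V\preceq3I$. Define
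\[
f_k=\frac{m\tr(B_kVB_k)}{2b_k},\qquad a=\frac{f_C}{4\rho^h}.
\]
Then $0\le f_k\lesssim\theta\varepsilon$ and $f_C\asymp\theta\varepsilon$. Since $\rho^h\asymp g/\sqrt t$, we have
\begin{equation}\label{eq:scales}
a\asymp tg/\sqrt n,\qquad\theta\varepsilon\sqrt t\asymp ag ,
\end{equation}
with constants that do not depend on $c_0$.

\medskip\noindent\emph{Step 2: the true covariance matrices.}
With $A^\circ$ and $P$ from Lemma~\ref{lem:tree}, set
\[
\Sigma_k=\diag(\Sigma_k^{11},\ b_kI_m,\ 0),\qquad
\Sigma_k^{11}=aA_k^\circ+f_kP+\tfrac12P\,1\{k=E\}.
\]
These matrices are PSD by Lemma~\ref{lem:tree}(ii) and the definition of $a$. They have rank at most $r$, and norm at most one when $c_0$ is small. Thus $\Sigma\in\Theta(q,r)$. The last $q-t-m$ columns of $Y$ vanish, and by \eqref{eq:kkt} they can be discarded.

Write $Y=(Y_1,Y_2)$ with $t$ and $m$ columns, and use superscripts for the corresponding blocks of $A_k$. The matrix $Y_2$ is independent of $Y_1$ and has independent $\mathcal N(0,V)$ columns. Lemma~\ref{lem:quad}, applied to $Y_1$ and to $Y$, gives
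\begin{equation}\label{eq:noise}
\|A_k^{11}-\Sigma_k^{11}\|_F=O_P(t/\sqrt n)=O_P(a/g),\qquad
\|A_k^{12}\|+\|A_k^{22}-b_kI\|=O_P(\varepsilon).
\end{equation}
Since $\varepsilon/b_k\le\theta\to0$, with probability tending to one $A_k^{22}\succeq b_kI/2$ for all $k$. We work on this event. Put
\[
R_k=(A_k^{22})^{-1}A_k^{21},\qquad\Phi_k=A_k^{12}R_k,\qquad\text{so that}\qquad\|R_k\|=O_P(\theta).
\]

\medskip\noindent\emph{Step 3: the Schur complement.}
We show that
\begin{equation}\label{eq:schur}
\|\Phi_k-f_kP\|_F=O_P(a/g).
\end{equation}
First, $\|(A_k^{22})^{-1}-b_k^{-1}I\|=O_P(\varepsilon/b_k^2)$. By \eqref{eq:noise} and \eqref{eq:scales},
\[
\|\Phi_k-b_k^{-1}A_k^{12}A_k^{21}\|_F=O_P(\sqrt t\,\varepsilon^3/b_k^2)=O_P(\theta^2\varepsilon\sqrt t)=O_P(a/g).
\]

Second, given $Y_1$, the $m$ columns of $A_k^{12}=Y_1^\top B_kY_2$ are independent $\mathcal N(0,W_k)$ vectors, where $W_k=Y_1^\top B_kVB_kY_1$. We have $\Ex\tr W_k\lesssim t/n$ and $\|B_kVB_k\|_F\lesssim n^{-3/2}$. Apply Lemma~\ref{lem:quad} to $A_k^{21}$ conditionally on $Y_1$, and then to $Y_1$. This gives
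\[
b_k^{-1}\,\Ex\|A_k^{12}A_k^{21}-m\Ex W_k\|_F\lesssim b_k^{-1}\Big(\frac{\sqrt m\,t}{n}+\frac{mt}{n^{3/2}}\Big)\lesssim\frac{\theta t}{\sqrt n}\lesssim\frac ag .
\]

Third, put $c_{kl}=m\tr(B_kVB_kD_l)/b_k$, so that $0\le c_{kl}\lesssim\theta\varepsilon$. Because $D_E=I$, we have $c_{kE}=2f_k$. Hence
\[
b_k^{-1}m\Ex W_k=\sum_lc_{kl}\Sigma_l^{11}=f_kP+\sum_lc_{kl}(aA_l^\circ+f_lP).
\]
By Lemma~\ref{lem:tree}(iii) and \eqref{eq:scales}, the last sum has Frobenius norm at most a constant times $\theta\varepsilon(ag+\theta\varepsilon\sqrt t)\lesssim a/g$. These three estimates prove \eqref{eq:schur}.

\medskip\noindent\emph{Step 4: an exact solution for nearby data.}
Put $X_k'=aX_k^\circ+\frac12P\,1\{k=E\}$. By Lemma~\ref{lem:tree}(i), $X'_k\Lambda_k^\circ=0$. Define
\[
\tilde X_k=\begin{pmatrix}X_k'+\Phi_k&A_k^{12}\\A_k^{21}&A_k^{22}\end{pmatrix},\qquad
J_k=\begin{pmatrix}I\\-R_k\end{pmatrix},\qquad
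\tilde\Lambda_k=aJ_k\Lambda_k^\circ J_k^\top,\qquad\tilde A=\tilde X-\bar M\tilde\Lambda .
\]
The Schur complement of $A_k^{22}$ in $\tilde X_k$ is $X_k'\succeq0$, so $\tilde X_k\succeq0$. The product $\tilde X_kJ_k$ has upper block $X_k'$ and lower block zero, so $\tilde X_k\tilde\Lambda_k=0$. By \eqref{eq:kkt}, $\tilde X=\Pi(\tilde A)$.

The upper left block of $\tilde\Lambda_k$ is $a\Lambda_k^\circ$. Therefore
\[
\tilde A_k^{11}-A_k^{11}=(\Sigma_k^{11}-A_k^{11})+(\Phi_k-f_kP),
\]
which has Frobenius norm $O_P(a/g)$ by \eqref{eq:noise} and \eqref{eq:schur}. The other blocks of $\tilde A_k-A_k$ are those of $-(\bar M\tilde\Lambda)_k$. Each of their terms contains a factor $R_l$, so by Lemma~\ref{lem:tree}(iii) they have Frobenius norm $O_P(\theta ag)=O_P(a/g)$. The map $\Pi$ is nonexpansive in $\|\cdot\|_Q$, and $Q$ has bounded condition number. Hence
\[
\tn{\Pi(A)-\Pi(\tilde A)}_2\lesssim\tn{A-\tilde A}_2=O_P(a/g).
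\]
Now take upper left blocks in the identity
\[
\Pi(A)-\Sigma=\{\Pi(A)-\Pi(\tilde A)\}+\bar M\tilde\Lambda+(\tilde A-A)+(A-\Sigma).
\]
For each $k$ we obtain
\[
\|\RE_k-\Sigma_k\|\ge a\|(\bar M\Lambda^\circ)_k\|-O_P(a/g)\ge a\{c-o_P(1)\}.
\]
Together with \eqref{eq:size} and \eqref{eq:scales}, this proves the limit in (b).

Finally, for $0<u<1$ the matrices $(1-u)\Sigma_k+u(r/q)I_q$ are positive definite and form an element of $\Theta(q,r)$. For fixed $n$ and $q$, the corresponding laws of $Y$ converge weakly as $u\to0$. The map $\Pi$ is continuous, and the event in (b) is defined by a strict inequality. By the portmanteau theorem, the lower limit of its probability as $u\to0$ is at least its probability at $u=0$. The supremum may therefore be restricted to positive definite triples.
\end{proof}

\end{document}
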